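# LONG-TERM TREATMENT EFFECTS FROM SMALL EXPERIMENTS: SHARP RATES UNDER RANK SIMILARITY AND ROUGH SELECTION

Claude

*Autonomous unpublished manuscript*

This paper asks how small a short-term experiment can be when it is used to remove confounding from a long-term observational sample. With $m$ units per experimental arm and $N$ observational units, the efficiency bound of Chen and Ritzwoller (2021) corresponds to an error of order $m^{-1/2}+N^{-1/2}$. We study their latent unconfoundedness model with no covariates, a continuous scalar short-term outcome, a bounded long-term outcome, and overlap, and we add rank similarity of the short-term outcome. We derive the efficiency bound of this submodel. It stays bounded as $m/N\to0$ if the latent propensity score is nowhere weakly differentiable. We then consider propensity scores that oscillate by order $|I|^\alpha$ on every interval $I$, for a known $\alpha\in(1/2,1)$, together with Lipschitz outcome regressions. For a sufficiently large class constant, the minimax rate is exactly $m^{-3/(4\alpha+2)}+N^{-1/2}$. On this class, an experiment of larger order than $N^{(2\alpha+1)/3}$ gives the precision of an observational study in which the confounder is recorded.

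## 1. Introduction

Administrative records are often far larger than randomized experiments. Athey, Chetty and Imbens (2020) show that an experiment measuring only a short-term outcome can correct the confounding in such records. Chen and Ritzwoller (2021) derive the semiparametric efficiency bound for this problem and prove that the influence function is unique. Their bound cannot be improved by regular estimators within their model. It also implies that, once the records are plentiful, precision is governed by the square root of the size of the experiment.

In this paper, we determine how far that conclusion can be improved under one further restriction. The usual motivation for the model is a latent trait, such as ability, that drives selection and is revealed by the short-term outcome. If the trait is scalar and the short-term outcome increases in it, then a unit has the same rank with and without treatment. The model of Chen and Ritzwoller places no such link between the two arms. We impose a weak form of it, the rank similarity condition of Chernozhukov and Hansen (2005). We work without covariates, with a continuous scalar short-term outcome, a bounded long-term outcome, and overlap.

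The value of the restriction depends on the regularity of the latent propensity score $q$, which is the probability of treatment given the rank. If $q$ is smooth, the restriction typically changes only constants. If $q$ is rough, the same irregular pattern appears among treated and untreated units, and the two copies can be aligned very accurately.

We state the model in Section 2. In Section 3.1, we compute its efficiency bound for every $q$. For Lipschitz outcome regressions, we characterize exactly when the bound stays finite as the experimental share vanishes. Section 3.2 contains the main result. Suppose that $q$ satisfies two-sided Hölder bounds with a known exponent $\alpha\in(1/2,1)$ and that the regressions are Lipschitz. We construct an estimator for which the experiment contributes an error of order $m^{-3/(4\alpha+2)}$, which lies strictly between $m^{-3/4}$ and $m^{-1/2}$. We prove a matching lower bound, with no logarithmic gap, when the class constant is large enough.

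Ranks appear as a control function in Athey, Chetty and Imbens (2020), following ideas in Athey and Imbens (2006). Chen and Santos (2018) show that efficiency gains require local overidentification, and Chen and Xie (2025) obtain such gains in a different long-term model. Those gains concern the asymptotic variance, not the rate. Kawato (2026) and Li (2026) study related data combination problems and obtain efficiency bounds on the scale of the square root of the experimental sample size.

The idea that irregular signals can be located unusually quickly is classical (Ibragimov and Has'minskii, 1981), and it underlies the lead-lag estimator of Hoffmann, Rosenbaum and Yoshida (2013). Here both the signal and the transformation to be aligned are unknown functions. Our lower bound uses mixtures over random signs, as in Birgé and Massart (1995) and Robins et al. (2009).

Section 4 lists open questions. All proofs are in Appendix A.

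## 2. Problem Formulation

**2.1. Notation.** Integrals without limits are over $[0,1]$. We write $H^1$ for the absolutely continuous functions with square-integrable derivative, and $H^1_0$ for those that vanish at $0$ and $1$. A function that agrees almost everywhere with such a function is said to belong to the same space. For an interval $I$, let $\operatorname{osc}_I f=\sup_I f-\inf_I f$.

**2.2. Data.** A population is described by the law of $(Y(0),Y(1),S(0),S(1),W)$. Here $W$ is the binary treatment that a unit selects, and $S(w)$ and $Y(w)$ are its short-term and long-term potential outcomes. Let $F_w$ be the distribution function of $S(w)$.

The observational sample consists of $N$ independent copies of $B=(Y,S,W)$, where $Y=Y(W)$ and $S=S(W)$. The experiment supplies $m$ independent draws from each of $F_0$ and $F_1$. The three samples are independent. This is the randomized, externally valid experiment of Chen and Ritzwoller (2021), with no covariates and with fixed, equal arm sizes.

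**2.3. Estimand and Identification.** The estimand is $\tau=\mathbb E[Y(1)-Y(0)]$. It is identified under the first two assumptions below.

**Assumption 2.1** (Latent Unconfoundedness). $W\perp Y(w)\mid S(w)$ for $w\in\{0,1\}$.

**Assumption 2.2** (Regularity). For each $w$, $Y(w)\in[0,1]$, $S(w)$ is scalar, $F_w$ is continuous, and $P(W=w\mid S(w))$ is bounded away from zero and one.

The third assumption is our addition. It holds in particular under rank invariance, $F_0(S(0))=F_1(S(1))$.

**Assumption 2.3** (Rank Similarity). $F_0(S(0))$ and $F_1(S(1))$ have the same distribution conditional on $W$.

Under these assumptions the rank $U=F_W(S)$ of an observational unit is uniform on $[0,1]$. Define

$$q(u)=P(W=1\mid U=u),\qquad \mu_w(u)=\mathbb E[Y\mid U=u,W=w],$$

and put $q_1=q$, $q_0=1-q$, and $Q_w(u)=\int_0^u q_w$. Then $\tau=\int(\mu_1-\mu_0)$. Let

$$\varepsilon=\frac{W(Y-\mu_1(U))}{q_1(U)}-\frac{(1-W)(Y-\mu_0(U))}{q_0(U)},\qquad \sigma^2=\mathbb E[\varepsilon^2].$$

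We use two benchmarks, both on the $\sqrt N$ scale. If Assumption 2.3 is not imposed and $m/N\to\rho\in(0,\infty)$, the bound of Chen and Ritzwoller (2021, Corollary 3.2) is

$$V^*(\rho)=\sigma^2+\rho^{-1}\{\operatorname{Var}\mu_1(U)+\operatorname{Var}\mu_0(U)\}.\tag{2.1}$$

If instead $U$ were recorded in the observational sample and there were no experiment, the efficient influence function and bound would be those of Hahn (1998):

$$\psi^\circ(B)=\varepsilon+\mu_1(U)-\mu_0(U)-\tau,\qquad V^\circ=\sigma^2+\operatorname{Var}\{\mu_1(U)-\mu_0(U)\}.\tag{2.2}$$

## 3. Semiparametric Efficiency and Minimax Rates

**3.1. The Sample Sizes are Comparable.** We first compute the efficiency bound, with no smoothness condition on $q$. Let

$$\mathcal K=\{(k_0,k_1)\in H^1_0\times H^1_0:\ qk_1+(1-q)k_0\in H^1\}.$$

**Theorem 3.1.** *Under Assumptions 2.1 to 2.3, if $m/N\to\rho\in(0,\infty)$, the semiparametric efficiency bound for $\tau$ is*

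$$V(\rho)=\sigma^2+\sup_{(k_0,k_1)\in\mathcal K}\Big\{2\int(\mu_1k_1'-\mu_0k_0')-\rho\int\big((k_0')^2+(k_1')^2\big)-\int(a')^2\Big\},\tag{3.1}$$

*where $a=qk_1+(1-q)k_0$.*

Let $\mathcal O$ be the union of the open intervals on which $q$ belongs to $H^1$.

**Corollary 3.1.** *Maintain Assumptions 2.1 to 2.3.*

1. *If $\mathcal O$ is empty, then $V(\rho)=\sigma^2+\operatorname{Var}\{\mu_1(U)-\mu_0(U)\}/(1+2\rho)$.*
2. *Suppose that $\mu_0$ and $\mu_1$ are Lipschitz. If $(1-q)\mu_1'+q\mu_0'=0$ almost everywhere on $\mathcal O$, then $V(\rho)\to V^\circ$ as $\rho\to0$. Otherwise $V(\rho)\asymp1/\rho$ as $\rho\to0$.*

**Remark 3.1.** Neither roughness nor rank similarity removes the factor $1/\rho$ alone. Without rank similarity, (2.1) applies however rough $q$ is. With rank similarity, a smooth $q$, and Lipschitz regressions with positive slopes, the bound is still of order $1/\rho$.

**Remark 3.2.** The set $\mathcal O$ is empty when $q$ is continuous and nowhere differentiable. It can also be empty under monotone selection. For example, let units be treated when their rank falls below an independent cutoff, whose distribution is discrete with atoms at $0$, at $1$, and on a dense set.

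**3.2. The Experimental Sample is Small.** Corollary 3.1 is a pointwise bound. It does not supply an estimator, and it does not say how quickly $m/N$ may vanish. To settle both questions, we quantify roughness.

For $\alpha\in(1/2,1)$ and $\Lambda>2$, let $\mathcal P(\alpha,\Lambda)$ be the set of laws that satisfy Assumptions 2.1 to 2.3 and for which $\mu_0,\mu_1$ are $\Lambda$-Lipschitz, $\Lambda^{-1}\le q\le1-\Lambda^{-1}$, and

$$\Lambda^{-1}|I|^\alpha\le\operatorname{osc}_Iq\le\Lambda|I|^\alpha\quad\text{for every interval }I\subset[0,1].\tag{3.2}$$

Weierstrass-type series satisfy (3.2); see Appendix A.4. The distribution functions $F_0$ and $F_1$ need only be continuous.

**Theorem 3.2.** *Let $\alpha\in(1/2,1)$ and $\Lambda>2$. The estimator $\hat\tau$ defined below, which uses $\alpha$ but not $\Lambda$, satisfies*

$$\hat\tau-\tau=\frac1N\sum_{i=1}^N\psi^\circ(B_i)+O_P\big(m^{-3/(4\alpha+2)}\big)+o_P\big(N^{-1/2}\big)$$

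*as $\min(m,N)\to\infty$, uniformly over $\mathcal P(\alpha,\Lambda)$.*

**Theorem 3.3.** *For each $\alpha\in(1/2,1)$ there are $\Lambda_0$ and $c>0$ such that, for $\Lambda\ge\Lambda_0$ and all sufficiently large $m$ and $N$,*

$$\inf_{\tilde\tau}\ \sup_{P\in\mathcal P(\alpha,\Lambda)}P\Big(|\tilde\tau-\tau|\ge c\big(m^{-3/(4\alpha+2)}+N^{-1/2}\big)\Big)\ge\frac14,$$

*where the infimum is over all estimators. The term in $m$ remains even if rank invariance holds and the distribution of $(Y,S,W)$ is known.*

The two theorems immediately give the required size of the experiment.

**Corollary 3.2.** *Let $\alpha\in(1/2,1)$, $\Lambda\ge\Lambda_0$, and $\min(m,N)\to\infty$. Uniformly $\sqrt N$-consistent estimation of $\tau$ over $\mathcal P(\alpha,\Lambda)$ is possible if and only if $\liminf m/N^{(2\alpha+1)/3}>0$. If this ratio diverges, then $\sqrt N(\hat\tau-\tau)$ converges in distribution to $\mathcal N(0,V^\circ)$.*

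We now define the estimator. Set

$$n=\lfloor\tfrac12\min\{m,N^{(\alpha+2)/3}\}\rfloor,\quad L=\lceil n^{\frac{1-\alpha}{2\alpha+1}}\rceil,\quad R=\lceil n^{\frac{\alpha}{2\alpha+1}}\rceil,\quad K=LR,\quad h=1/K.$$

The points $x_j=jh$ divide $[0,1]$ into $K$ cells. The points $u_l=l/L$ divide it into $L$ windows of $R$ cells each.

Take three disjoint experimental subsamples of size $n$. Subsample $0$ comes from the control arm, and subsamples $1$ and $*$ come from the treated arm. For $v\in\{0,1,*\}$, let $\hat S_v(x)$ be the order statistic of subsample $v$ with index $\lfloor(n+1)x\rfloor$. Indices $0$ and $n+1$ correspond to $-\infty$ and $+\infty$.

Let $A_v(x)$ be the fraction of all observational units that both have the treatment of subsample $v$ and have $S\le\hat S_v(x)$. Let $A_v^{(1)}$ and $A_v^{(2)}$ be the same fractions computed on the two halves of the observational sample.

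Fix a $C^\infty$ probability density $\kappa$ supported in $[0,1]$, and put $\omega(y)=\kappa(y)-\kappa(y+1)$. Define the smoothed increment

$$D_jf(t)=\int_{-1}^1\omega(y)f(x_j+t+hy)\,dy,$$

which is a smooth function of $t$ for any bounded $f$.

*Step 1: Alignment.* For $1\le l\le L-1$, let $\mathcal J_l=\{lR+3,\dots,(l+1)R-3\}$ and

$$Z_j=\tanh\big\{K^\alpha(D_jA_*^{(1)})'(0)\big\},\qquad M_l(t)=\sum_{j\in\mathcal J_l}Z_j\big\{D_jA_1^{(2)}(-t)+D_jA_0^{(2)}(0)-h\big\}.$$

Let $\hat t_l$ be the smallest minimizer of $|M_l(t)|$ over $|t|\le r$, where $r=h^{(2\alpha+3)/4}$.

*Step 2: Rank correction.* Put $\hat k_{w,0}=\hat k_{w,L}=0$ and, for $1\le l\le L-1$,

$$\hat k_{0,l}=A_1(u_l-\hat t_l)+A_0(u_l)-u_l,\qquad \hat k_{1,l}=\hat k_{0,l}+\hat t_l.$$

*Step 3: Stratification.* Let $\bar Y_{w,j}$ be the mean of $Y$ among observational units with $W=w$ and $\hat S_w(x_{j-1})<S\le\hat S_w(x_j)$, or zero if there are none. Then $\hat\tau=\hat\theta_1-\hat\theta_0$, where

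$$\hat\theta_w=\sum_{j=1}^K\hat p_{w,j}\bar Y_{w,j},\qquad \hat p_{w,j}=h+\frac{\hat k_{w,l+1}-\hat k_{w,l}}R\quad\text{for }lR<j\le(l+1)R.$$

**Remark 3.3.** If the experimental quantiles were exact and $N$ were infinite, $A_1+A_0$ would be the identity. An offset between the quantile errors of the two arms adds a multiple of $q$ to this sum, and Step 1 shifts one arm until that rough component disappears. Informally, the experiment resolves $K\asymp n^{1/(2\alpha+1)}$ features of $q$. Each locates the offset to within $1/K$, and averaging over all of them gives $K^{-3/2}$.

## 4. Conclusion

Under rank similarity, the square root of the experimental sample size need not limit the precision of long-term treatment effect estimates. On the classes $\mathcal P(\alpha,\Lambda)$ with $\alpha\in(1/2,1)$ and $\Lambda$ large, an experiment of order $N^{(2\alpha+1)/3}$ is necessary and sufficient for $\sqrt N$-consistency.

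The gain rests on a lower bound on roughness, which is a substantive assumption. We have not addressed adaptation to $\alpha$, the range $\alpha\le1/2$, covariates, or the construction of an estimator that attains (3.1) for every $q$ and $\rho$.

## APPENDIX A: PROOFS

Symbols introduced within a proof are local to it.

### A.1. Proof of Theorem 3.1

We consider paths in the model that are differentiable in quadratic mean and along which overlap holds uniformly. A path has an observational score $s(B)$ and experimental scores $s_0,s_1$, which we write as functions of the rank. By Corollary 3.1 of Chen and Ritzwoller (2021), specialized to constant covariates, the derivative of $\tau$ along the path is

$$\dot\tau=\mathbb E[s\varepsilon]+\int(\mu_1s_1-\mu_0s_0).$$

The efficiency bound is the supremum of

$$2\dot\tau-\mathbb E[s^2]-\rho\int(s_0^2+s_1^2)\tag{A.1}$$

over the closed linear span of the scores (van der Vaart, 1998, Chapter 25).

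*Restrictions on the Scores.* Put $k_w(u)=\int_0^us_w$ and $a(u)=\mathbb E[s\,1\{U\le u\}]$. These functions belong to $H_0^1$. Differentiability in quadratic mean implies that $(F_{w,t}-F_w)/t\to k_w\circ F_w$ uniformly.

For $\varphi\in C^2[0,1]$, Assumption 2.3 gives $\mathbb E_t[\varphi(F_{W,t}(S))]=\int\varphi$ for all $t$. Differentiating at zero and integrating by parts yields

$$0=\int\varphi a'+\int\varphi'\{qk_1+(1-q)k_0\}=\int\varphi'\{qk_1+(1-q)k_0-a\}.$$

Hence $a=qk_1+(1-q)k_0$ almost everywhere, and $(k_0,k_1)\in\mathcal K$. This restriction is linear and closed, so it holds on the closed span.

Now $\mathbb E[s\mid U]=a'(U)$ and $\mathbb E[\varepsilon\mid U]=0$. Therefore $2\mathbb E[s\varepsilon]-\mathbb E[s^2]\le\sigma^2-\int(a')^2$, and (A.1) is at most (3.1).

*Construction of Paths.* Take $(k_0,k_1)\in\mathcal K$, and put $d=k_1-k_0$ and $a=k_0+qd$. Suppose first that $k_0$ is smooth and $d\in C_c^\infty(\mathcal O)$. For a continuous function $f$, set

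$$F_{w,t}=F_w+t\,k_w\circ F_w,\qquad q_t=(q+tf)\circ(\mathrm{id}+tk_1)^{-1}.$$

Multiply the conditional law of $Y$ given $(S,W)$ by $1+t\varepsilon$. For small $t$, these ingredients define a law in the model. Draw a uniform rank, apply both quantile functions $F_{w,t}^{-1}$ to it, and draw $W$ and the $Y(w)$ independently given the rank.

The densities of $(F_W(S),W)$ at $W=1$ and at $W=0$ are

$$(q+tf)(1+tk_1')\qquad\text{and}\qquad\{1-(q+tf)\circ\Phi_t\}(1+tk_0'),$$

where $\Phi_t=(\mathrm{id}+tk_1)^{-1}\circ(\mathrm{id}+tk_0)$. The map $\Phi_t$ is the identity off the support of $d$, and $(\Phi_t-\mathrm{id})/t\to-d$ uniformly. Since $q$ is in $H^1$ near that support, $(q\circ\Phi_t-q)/t\to-q'd$ in $L^2$.

The two densities are thus differentiable in $L^2$, with derivatives $f+qk_1'$ and $a'-(f+qk_1')$. They are bounded away from zero, so the path is differentiable in quadratic mean. As $f\to q(a'-k_1')$ in $L^2$, its observational score tends to $\varepsilon+a'(U)$. Then (A.1) tends to $\sigma^2$ plus the expression in braces in (3.1).

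*Approximation.* For general $(k_0,k_1)\in\mathcal K$, both $d$ and $qd=a-k_0$ belong to $H^1$. Dividing by $d$ shows that

$$\{d\ne0\}\subset\mathcal O.\tag{A.2}$$

Moreover, $q'd=(qd)'-qd'$ is square integrable on $\{d\neq0\}$.

The function $d_\eta=\operatorname{sign}(d)(|d|-\eta)_+$ has compact support in $\mathcal O$. The derivative of an $H^1$ function vanishes almost everywhere on its zero set. Dominated convergence therefore gives $d_\eta\to d$ and $qd_\eta\to qd$ in $H^1$ as $\eta\downarrow0$.

Finally, mollify $d_\eta$ and approximate $k_0$ in $H_0^1$ by smooth functions. This approximates $(k_0,k_1,a)$ in $H^1$ by triples of the kind already treated. Hence the supremum of (A.1) equals (3.1). ∎

### A.2. Proof of Corollary 3.1

Restricting (3.1) to $k_0=k_1=a$ gives the value in part 1, because $a'$ ranges over all mean-zero functions in $L^2$. If $\mathcal O$ is empty, (A.2) shows that $\mathcal K$ contains no other pairs.

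For part 2, put $\beta=(1-q)\mu_1'+q\mu_0'$ and $d=k_1-k_0$. Since $k_1=a+(1-q)d$ and $k_0=a-qd$, integration by parts gives

$$\int(\mu_1k_1'-\mu_0k_0')=\int(\mu_1-\mu_0)a'-\int\beta d.$$

If $\beta=0$ almost everywhere on $\mathcal O$, the last integral vanishes by (A.2). Then $V(\rho)$ lies between the value in part 1 and $V^\circ$, so it converges to $V^\circ$.

Otherwise, choose $d\in C_c^\infty(\mathcal O)$ with $\int\beta d\ne0$. The pair $(-qd,(1-q)d)$ belongs to $\mathcal K$ and has $a=0$. Optimizing over its multiples gives $V(\rho)\ge c/\rho$ for some $c>0$. Also $V(\rho)\le V^*(\rho)$. ∎

### A.3. Proof of Theorem 3.2

We first replace the experimental quantile errors by Brownian bridges. We then show that the error of each $\hat t_l$ is, up to a small remainder, a stochastic integral over its own window. These errors average out in Step 3.

*Conventions.* Constants $c,C$ depend only on $\alpha,\Lambda,\kappa$, and all statements are uniform over $\mathcal P(\alpha,\Lambda)$. We write $X\prec z$, or $X=O_\prec(z)$, if $P(|X|>K^\eta z)\to0$ for every $\eta>0$. If $X$ has indices or arguments, its supremum over them is understood. We work throughout on events whose probability tends to one.

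We have $n\asymp h^{-2\alpha-1}$, $R\asymp h^{-\alpha}$, $L\asymp h^{\alpha-1}$, and $n\le N^{(\alpha+2)/3}$. Put

$$e=h^{1+\alpha/2}\asymp(nL)^{-1/2},\qquad\zeta=h^{1+\alpha}+(NL)^{-1/2}\le Ce.$$

Because $1/2<\alpha<1$, any term that is $O_\prec(\zeta)$ is $o_P(h^{3/2}+N^{-1/2})$. The definition of $n$ gives $h^{3/2}\le Cm^{-3/(4\alpha+2)}+o(N^{-1/2})$. It therefore suffices to prove the expansion with remainder $O_P(h^{3/2})+o_P(N^{-1/2})$.

The kernel satisfies $\int_{\mathbb R}\omega=0$ and $\int_{\mathbb R}y\,\omega(y)\,dy=1$, so $D_jQ_1+D_jQ_0=h$. The function $\Omega(y)=\int_y^\infty\omega$ is smooth and supported in $[-1,1]$. Put $c_j=D_jq=(D_jQ_1)'$. Both $\omega$ and $\omega'$ integrate to zero, so the upper bound in (3.2) gives

$$|c_j(t)|\le Ch^\alpha,\qquad|c_j'(t)|\le Ch^{\alpha-1}\qquad(|t|\le2h).\tag{A.3}$$

*Gaussian Approximation.* Let $\mathbb U_v(x)=F_w(\hat S_v(x))$, where $w$ is the treatment of subsample $v$. This is the quantile function of a uniform sample.

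Csörgő and Révész (1978) show that the quantile function of $n$ uniforms can be coupled with a Brownian bridge $\mathbb B$ so that it differs from $x+n^{-1/2}\mathbb B(x)$ by $O_P(n^{-1}\log n)$, uniformly in $x$. Our indexing differs from theirs by at most one spacing, which is of the same order. We couple the three subsamples independently of each other and of the observational sample, and write $b_v=n^{-1/2}\mathbb B_v$. Together with the Brownian modulus of continuity, this gives

$$\begin{gathered}\mathbb U_v(x)-x-b_v(x)\prec h^{1+2\alpha},\qquad b_v\prec h^{\alpha+1/2},\\ \sup_{|x-x'|\le2h}|b_v(x)-b_v(x')|\prec h^{1+\alpha},\qquad\sup_{|x-x'|\le1/L}|b_v(x)-b_v(x')|\prec e.\end{gathered}\tag{A.4}$$

In particular, $b_v$ and $\mathbb U_v-\mathrm{id}$ are uniformly $o_P(h)$. Within distance $3h$ of $x_j$, we have $q_w=q_w(x_j)+O(h^\alpha)$. Hence, for $j\in\mathcal J_l$ and $|x-x_j|\le2h$,

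$$Q_w(\mathbb U_v(x))=Q_w(x+b_v(x_j))+q_w(x_j)\{b_v(x)-b_v(x_j)\}+O_\prec(h^{1+2\alpha}).\tag{A.5}$$

*Observational Noise.* Conditional on the experiment, each version of $A_v$ has mean $Q_w\circ\mathbb U_v$. A unit with treatment $w$ and rank $U$ enters the average $D_jA_v(t)$ through

$$\Omega\{K(X-x_j-t)\},\qquad X=\inf\{x:\mathbb U_v(x)\ge U\}.$$

For $|t|\le h$, this term is bounded by $C$, its derivative in $t$ is bounded by $CK$, and both vanish unless $|U-x_j|\le3h$.

We use two elementary facts. First, consider the centered average of order $N$ independent bounded variables, each nonzero with probability at most $p\ge1/N$. By Rosenthal's inequality, its $L^k$ norm is at most $C_k(p/N)^{1/2}$ for every $k$. Second, $\sup_{|t|\le h}|f(t)|\le|f(0)|+\int_{-h}^h|f'|$. Taking $k$ large and applying a union bound, we obtain

$$\big(D_j[A_*^{(1)}-Q_1\circ\mathbb U_*]\big)'(0)\prec(K/N)^{1/2},\qquad\sum_{j\in\mathcal J_l}Z_jD_j[A_w^{(2)}-Q_w\circ\mathbb U_w](t)\prec(NL)^{-1/2}.\tag{A.6}$$

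For the second bound we also condition on the first half of the observational sample, which fixes the $Z_j$. Each unit then contributes to a bounded number of summands, and only if its rank lies in window $l$.

*Relevance of the Weights.* We claim that

$$\Theta_l:=\sum_{j\in\mathcal J_l}Z_j\,c_j(b_0(u_l))\ge c\quad\text{for all }l.\tag{A.7}$$

Put $\gamma_j=K^\alpha c_j(0)$, so that $|\gamma_j|\le C$. The number $c_j(0)$ is the difference between the $\kappa$-weighted averages of $q$ on the two cells adjacent to $x_j$. Within a cell, $q$ differs from its average by at most $\Lambda h^\alpha$.

By the lower bound in (3.2), the sum of $|\gamma_j|$ over the interior nodes of any $k$ consecutive cells is at least $\Lambda^{-1}k^\alpha-2\Lambda$. Fix $k$ so that this exceeds one. The Cauchy–Schwarz inequality then gives $\sum_{j\in\mathcal J_l}\gamma_j^2\ge cR$.

Let $g_j=K^\alpha(D_jb_*)'(0)$. By (A.3) to (A.6),

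$$K^\alpha(D_jA_*^{(1)})'(0)=\gamma_j+q(x_j)g_j+O_\prec\big(h^{\alpha-1/2}+(n/N)^{1/2}\big).$$

The remainder is uniformly $o_P(1)$, as is $K^\alpha c_j(b_0(u_l))-\gamma_j$. Hence

$$\Theta_l=h^\alpha\sum_{j\in\mathcal J_l}\gamma_j\tanh\{\gamma_j+q(x_j)g_j\}+o_P(1)$$

uniformly in $l$.

Since $\omega'$ is orthogonal to affine functions, $g_j$ is unchanged if the bridge is replaced by a Brownian motion that generates it. It depends only on the increments of that motion on $[x_{j-1},x_{j+1}]$. The $g_j$ are therefore centered Gaussian with variance at most $CK^{2\alpha+1}/n\le C$, and those with indices of the same parity are independent.

The map $\gamma\mapsto\mathbb E\tanh\{\gamma+q(x_j)g_j\}$ is odd, and its derivative is at least $c$ on $|\gamma|\le C$. So the $j$th summand has mean at least $c\gamma_j^2$. Hoeffding's inequality, applied to each parity, shows that the sum exceeds $cR$ except with probability $C\exp(-cR)$. A union bound over $l$ proves (A.7).

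*Expansion of the Offsets.* Put $\delta_l=b_1(u_l)-b_0(u_l)$, and define

$$G_l=\sum_{j\in\mathcal J_l}Z_jc_j(b_0(u_l))\{b_1(x_j)-b_0(x_j)-\delta_l\},$$

$$E_l(t)=\sum_{j\in\mathcal J_l}Z_j\{q_1(x_j)D_jb_1(-t)+q_0(x_j)D_jb_0(0)\}.$$

By (A.5), (A.6), and $D_jQ_0=h-D_jQ_1$,

$$M_l(t)=\sum_{j\in\mathcal J_l}Z_j\big\{D_jQ_1(b_1(x_j)-t)-D_jQ_1(b_0(x_j))\big\}+E_l(t)+O_\prec(\zeta).$$

Expand both terms in braces about $b_0(u_l)$. Using (A.3), (A.4), and $Ke^2=h^{1+\alpha}$, we find that for $|t|\le r$,

$$M_l(t)=-\Theta_l(t-\delta_l)+G_l+E_l(t)+O\big(K(t-\delta_l)^2\big)+O_\prec(\zeta).\tag{A.8}$$

By (A.3) and (A.4), $G_l\prec e$. Integration by parts gives

$$D_jb_w(t)=\int\Omega\{K(x-x_j-t)\}\,db_w(x).\tag{A.9}$$

The $Z_j$ are independent of $(b_0,b_1)$. Conditional on them, $E_l(t)$ and its first two derivatives are centered Gaussian with standard deviations at most $Ce$, $CKe$, and $CK^2e$. The argument used for (A.6) gives $E_l\prec e$ and $E_l'\prec Ke$ on $[-h,h]$.

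The radius $r$ exceeds $h^{\alpha+1/2}$ and $e$ by a positive power of $K$, while $Kr\to0$. By (A.7) and (A.8), the continuous function $M_l$ changes sign on $[-r,r]$, so $M_l(\hat t_l)=0$.

At $\hat t_l$, the quadratic term in (A.8) is $o(|\hat t_l-\delta_l|)$. Hence $\hat t_l-\delta_l\prec e$, and so $E_l(\hat t_l)-E_l(\delta_l)\prec Ke^2$. Substituting these bounds into (A.8) yields

$$\hat t_l-\delta_l=\xi_l+O_\prec(\zeta),\qquad\xi_l:=\frac{G_l+E_l(\delta_l)}{\Theta_l}\prec e.\tag{A.10}$$

*Averaging over Windows.* We next show that, for deterministic $|\beta_l|\le C/L$,

$$\sum_{l=1}^{L-1}\beta_l\xi_l=O_P(h^{3/2}).\tag{A.11}$$

Let $\mathcal F_x$ be generated by the $Z_j$ and the paths of $b_0,b_1$ on $[0,x]$. The event $\{|b_0(u_l)|\le h,\ |\delta_l|\le h,\ \Theta_l\ge c\}$ belongs to $\mathcal F_{u_l}$. Redefine $\xi_l$ as zero off this event. With probability tending to one, this changes none of the $\xi_l$.

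By (A.3) and (A.9), $\xi_l=\sum_w\int_{u_l}^{u_{l+1}}f_{w,l}\,db_w$, where the integrands are $\mathcal F_{u_l}$-measurable and bounded by $C$. The sum in (A.11) is therefore $n^{-1/2}\sum_w\int f_w\,d\mathbb B_w$, with $f_w$ predictable and bounded by $C/L$.

A Brownian bridge is a Brownian motion plus the drift $-\mathbb B(x)\,dx/(1-x)$, and $\int\mathbb E|\mathbb B(x)|/(1-x)\,dx\le2$. With the Itô isometry, this gives $\mathbb E|\int f_w\,d\mathbb B_w|\le3C/L$. Since $n^{-1/2}/L\asymp h^{3/2}$, (A.11) follows.

*The Rank Corrections.* Let $\mathbb G_w(u)=N^{-1}\sum_i1\{W_i=w,U_i\le u\}-Q_w(u)$ and $\mathbb G=\mathbb G_0+\mathbb G_1$. Then $A_w=(Q_w+\mathbb G_w)\circ\mathbb U_w$.

Each $\mathbb G_w$ has the increments of a centered uniform empirical distribution function under a Lipschitz change of time. Its oscillation over intervals of length $z\in\{h,1/L\}$ is therefore $O_\prec((z/N)^{1/2})$ (Shorack and Wellner, 1986, Section 14.2). Both $\mathbb U_1(u_l-\hat t_l)$ and $\mathbb U_0(u_l)$ lie within $h$ of $u_l$, so

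$$\hat k_{0,l}=b_0(u_l)+\big\{Q_1(\mathbb U_1(u_l-\hat t_l))-Q_1(\mathbb U_0(u_l))\big\}+\mathbb G(u_l)+O_\prec(\zeta).$$

By (A.4) and (A.10), the two arguments of $Q_1$ differ by $-\xi_l+O_\prec(\zeta)$. The term in braces is thus $-q(u_l)\xi_l+O_\prec(\zeta)$. Adding $\hat t_l$ gives the corresponding formula for $\hat k_{1,l}$. For both values of $w$,

$$\hat k_{w,l}-b_w(u_l)=\mathbb G(u_l)+\{w-q(u_l)\}\xi_l+O_\prec(\zeta).\tag{A.12}$$

This also holds for $l\in\{0,L\}$, with $\xi_l=0$.

*Stratification.* Fix $w$ and omit it from $\hat p_{w,j}$ and $\bar Y_{w,j}$. Let $I_j=(\mathbb U_w(x_{j-1}),\mathbb U_w(x_j)]$ and $p_j=|I_j|$. By (A.4) and (A.12), both $p_j-h$ and $\hat p_j-h$ are $O_\prec(h^{1+\alpha})$.

Let $\bar\mu_j$ and $\tilde\mu_j$ be the unweighted and the $q_w$-weighted averages of $\mu_w$ on $I_j$. Then

$$\hat\theta_w-\int\mu_w=\sum_j\hat p_j(\bar Y_j-\tilde\mu_j)+\sum_j\hat p_j(\tilde\mu_j-\bar\mu_j)+\sum_j(\hat p_j-p_j)\bar\mu_j.\tag{A.13}$$

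The second sum is $O(h^{1+\alpha})$, because $q_w$ and $\mu_w$ oscillate on $I_j$ by $O(h^\alpha)$ and $O(h)$.

For the first sum, write $\bar Y_j-\tilde\mu_j=T_j/P_j$. Here $P_j$ is the fraction of observational units with $W=w$ and $U\in I_j$, and

$$T_j=\frac1N\sum_i1\{W_i=w,U_i\in I_j\}(Y_i-\tilde\mu_j).$$

Rosenthal's inequality gives $T_j\prec(h/N)^{1/2}$ and $P_j=hq_w(x_j)\{1+O_\prec(h^\alpha)\}$. The first sum is therefore $\sum_jT_j/q_w(x_j)+O_\prec(h^{\alpha-1/2}N^{-1/2})$. Conditional on the experiment, $\sum_jT_j/q_w(x_j)$ differs from

$$\frac1N\sum_i\frac{1\{W_i=w\}\{Y_i-\mu_w(U_i)\}}{q_w(U_i)}\tag{A.14}$$

by an average of independent centered variables bounded by $Ch^\alpha$. So the first sum equals (A.14) up to $o_P(N^{-1/2})$.

In the third sum, replacing $\bar\mu_j$ by $\mu_w(x_j)$ costs $O_\prec(h^{1+\alpha})$. Let $\nu_l$ be the average of $\mu_w(x_j)$ over $lR<j\le(l+1)R$. By definition,

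$$\sum_j(\hat p_j-h)\mu_w(x_j)=\sum_{l=0}^{L-1}\nu_l(\hat k_{w,l+1}-\hat k_{w,l}).$$

Summation by parts and (A.4) give

$$\begin{aligned}\sum_j(p_j-h)\mu_w(x_j)&=\sum_j\mu_w(x_j)\{b_w(x_j)-b_w(x_{j-1})\}+O_\prec(h^{1+2\alpha})\\&=\sum_{l=0}^{L-1}\nu_l\{b_w(u_{l+1})-b_w(u_l)\}+O_P(h^{3/2}).\end{aligned}$$

The last step changes a deterministic integrand by at most $C/L$. Subtracting, and summing by parts again, shows that the third sum in (A.13) is

$$-\sum_{l=1}^{L-1}(\nu_l-\nu_{l-1})\{\hat k_{w,l}-b_w(u_l)\}+O_P(h^{3/2}).$$

Insert (A.12) and note that $|\nu_l-\nu_{l-1}|\le C/L$. The terms in $\xi_l$ contribute $O_P(h^{3/2})$ by (A.11), and the remainders contribute $O_\prec(\zeta)$. The terms in $\mathbb G$ contribute

$$\sum_{l=0}^{L-1}\nu_l\{\mathbb G(u_{l+1})-\mathbb G(u_l)\}=\frac1N\sum_i\mu_w(U_i)-\int\mu_w+O_P(L^{-1}N^{-1/2}).$$

Adding (A.14) and taking the difference between $w=1$ and $w=0$ gives the average of $\psi^\circ$, with the required remainder. ∎

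### A.4. Proof of Theorem 3.3

We construct two families of laws that share one observational distribution and have separated values of $\tau$. We then show that mixtures over the two families cannot be reliably distinguished from the experiment. Constants $c,C$ depend only on $\alpha$.

*A Submodel.* Let $T$ be an increasing $C^1$ bijection of $[0,1]$ with $1/2\le T'\le2$. Set

$$F_1=\tfrac12(\mathrm{id}+T),\qquad F_0=\tfrac12(\mathrm{id}+T^{-1}),\qquad q(F_1(s))=\frac1{1+T'(s)}.$$

Draw a uniform $U$ and put $S(w)=F_w^{-1}(U)$, so that $S(0)=T(S(1))$. Given $U$, draw $W$ and $Y(1)$ as independent Bernoulli variables with means $q(U)$ and $1/4+S(1)/2$. Put $Y(0)=0$.

Assumptions 2.1 to 2.3 hold, with rank invariance. We have $1/3\le q\le2/3$, and both regressions are $1$-Lipschitz. The experimental densities are

$$f_1=\tfrac12(1+T'),\qquad f_0\circ T=\tfrac12(1+1/T').$$

It follows that $(S,W)$ is uniform on $[0,1]\times\{0,1\}$. Thus the law of $(Y,S,W)$ does not depend on $T$, whereas

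$$\tau=\tfrac58-\tfrac14\int T.\tag{A.15}$$

The maps $F_1$ and $y\mapsto1/(1+y)$ are bi-Lipschitz on the relevant ranges. So $q$ satisfies (3.2) whenever $T'$ does, with a comparable constant.

*Two Rough Families.* Fix $\chi\in C_c^\infty(0,1)$ with $\int\chi=0$ and $\sup|\chi|=1$. For an integer $p$, the cells of level $j\ge0$ are the intervals $\iota=[ip^{-j},(i+1)p^{-j}]\subset[0,1]$. Put $\chi_\iota(s)=ap^{-j\alpha}\chi(p^js-i)$, where $a>0$. For signs $\xi_\iota\in\{-1,1\}$, define

$$T(0)=0,\qquad T'=1+\sum_\iota\xi_\iota\chi_\iota.$$

The sum over level $j$ is bounded by $ap^{-j\alpha}$ and has Lipschitz constant $a\|\chi'\|_\infty p^{j(1-\alpha)}$. Hence $T'$ is $\alpha$-Hölder, uniformly in the signs. The same bounds show that its oscillation on any cell of level $j$ is at least

$$ap^{-j\alpha}\Big(1-\frac{\|\chi'\|_\infty}{p^{1-\alpha}-1}-\frac2{p^\alpha-1}\Big).$$

Fix $p$ so that the bracket exceeds $1/2$, and then fix $a$ so that $3/4\le T'\le5/4$. Every interval $I$ contains a cell of length at least $|I|/(2p)$. Therefore $T'$ satisfies (3.2) for all signs, with a constant depending only on $\alpha$.

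Choose $J$ with $p^J\le m^{1/(2\alpha+1)}<p^{J+1}$, and put $h=p^{-J}$. Let $\delta=\eta h^{3/2}$, where $\eta\in(0,1)$ is a small constant to be chosen. Define

$$d(s)=\delta s(1-s),\qquad\tilde T(s)=T(s-d(s)).$$

Then $\tilde T'(s)=T'(s-d(s))(1-d'(s))$. The last factor is $1+O(\delta)$ and oscillates on $I$ by at most $2\delta|I|^\alpha$. For large $m$, it follows that $\tilde T'$ also satisfies (3.2). Both families thus lie in $\mathcal P(\alpha,\Lambda_0)$ for some $\Lambda_0$ depending only on $\alpha$.

Set the signs of levels below $J$ to one, and draw the others independently and uniformly. Call the cells of level $J$ *bins*. At the endpoints of bins, $T$ and $T'$ do not depend on the random signs. Elsewhere the signs change $T$ by $O(h^{1+\alpha})=o(\delta)$.

On the other hand, $\int(T-\tilde T)\ge\frac12\int d=\delta/12$. By (A.15), for large $m$,

$$\inf_\xi\tau(\tilde T)-\sup_\xi\tau(T)\ge\delta/50.\tag{A.16}$$

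*Reduction to Cyclic Shifts.* Replace each experimental arm by a Poisson process whose intensity is $2m$ times its density. Each process has at least $m$ points with probability tending to one. It therefore suffices to bound the total variation distance between the two Poisson mixtures.

Write $f_1=\lambda+g$, where $\lambda$ is deterministic and $g=\frac12\sum\xi_\iota\chi_\iota$, summed over levels $j\ge J$. Then $\lambda\asymp1$, $|\lambda'|\le Ch^{\alpha-1}$, and $|g|\le Ch^\alpha$. The function $g$ is $\alpha$-Hölder and vanishes at the endpoints of bins. The densities under $\tilde T$ satisfy

$$\tilde f_1(s)=f_1(s-d(s))+O(\delta),\qquad\tilde f_0=f_0+O(\delta).$$

The second relation follows by evaluating both densities at $\tilde T(s)=T(s-d(s))$.

On a bin with left endpoint $z$, let $g^{t}$ be $g$ shifted cyclically to the right by $t$ within the bin. Define

$$f_1^{t}(s)=\lambda(s)+\{\lambda(s)/\lambda(z)\}^{1/2}g^{t}(s).$$

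We replace $(f_1,f_0)$ by $(f_1^0,f_0)$. We replace $(\tilde f_1,\tilde f_0)$ by $(f_1^{d(z)},f_0)$, bin by bin. The squared $L^2$ errors, multiplied by $m\asymp h^{-2\alpha-1}$, are bounded by constant multiples of the following quantities.

- The $O(\delta)$ terms cost $m\delta^2\le Ch^{2-2\alpha}$.
- Replacing $\lambda(s-d(s))$ by $\lambda(s)$ costs $m\delta^2h^{2\alpha-2}\le C\eta^2$.
- Replacing $g(s-d(s))$ by $g(s-d(z))$ costs $m(\delta h)^{2\alpha}\le Ch^{3\alpha-1}$.
- Making the shift cyclic changes $g$ by $O(\delta^\alpha)$ on a length at most $\delta$ in each bin. This costs $mh^{-1}\delta^{1+2\alpha}\le Ch^{\alpha-1/2}$.
- The square-root factor costs $mh^{4\alpha}\le Ch^{2\alpha-1}$.

The squared Hellinger distance between two Poisson laws is at most the squared $L^2$ distance between the square roots of their intensities. All the densities here are bounded away from zero. For every choice of signs, and hence for the mixtures, the replacements cost at most $C\eta+o(1)$ in total variation.

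*Comparison within One Bin.* After the replacements, each mixture is a product over bins. The factor for a bin $I$ describes the treated points in $I$ and the control points in the deterministic interval $T(I)$.

Fix a bin, and regard $(f_1^t,f_0)$ as one function on the disjoint union of these two intervals. Write it as $\bar f+y^t_\xi$, where $\bar f$ is its mean over the signs. Then $\bar f\asymp1$ does not depend on $t$, and $|y_\xi^t|\le Ch^\alpha$.

Let $\mathcal L_t$ be the likelihood ratio of the mixture with shift $t$, relative to the Poisson law with intensity $2m\bar f$. Write $\bar{\mathbb E}$ for expectation under that law. With $\xi'$ an independent copy of $\xi$, the Poisson exponential formula gives

$$\bar{\mathbb E}[\mathcal L_s\mathcal L_t]=\mathbb E_{\xi,\xi'}\exp(\Gamma_{s,t}),\qquad\Gamma_{s,t}=2m\int_{I\sqcup T(I)}\frac{y_\xi^s\,y_{\xi'}^t}{\bar f}.$$

We have $|\Gamma_{s,t}|\le Cmh^{1+2\alpha}\le C$. The control part of $\Gamma_{s,t}$ does not depend on $(s,t)$, and the treated part is $\{2m/\lambda(z)\}\int_Ig_\xi^sg_{\xi'}^t$. In particular $\Gamma_{t,t}=\Gamma_{0,0}=:\Gamma$. Convexity of the exponential now gives

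$$\bar{\mathbb E}(\mathcal L_t-\mathcal L_0)^2\le\mathbb E\big[\exp(\Gamma)(2\Gamma-\Gamma_{t,0}-\Gamma_{0,t})\big]=\sum_\iota\mathbb E[\exp(\Gamma)\,\xi_\iota v_\iota].\tag{A.17}$$

The sum runs, level by level, over the cells of levels $j\ge J$ contained in $I$, and

$$v_\iota=\frac m{\lambda(z)}\int_I(2\chi_\iota-\chi_\iota^{t}-\chi_\iota^{-t})\,g_{\xi'}.$$

The variable $v_\iota$ depends only on $\xi'$. For a cell of level $j$,

$$|v_\iota|\le Cmh^\alpha t^2\|\chi_\iota''\|_1\le Cmh^\alpha t^2p^{j(1-\alpha)}.$$

Next, flip the single sign $\xi_\iota$. Because $\int\chi_\iota=0$, this leaves $T$ unchanged outside $\iota$. It therefore changes $f_1^0$ only on $\iota$ and $f_0$ only on $T(\iota)$. Both changes are $O(p^{-j\alpha})$. For $f_0$, this holds because its two versions are $\alpha$-Hölder and agree at the endpoints of $T(\iota)$.

The flip thus changes $\Gamma$ by at most $Cmh^\alpha p^{-j(1+\alpha)}$, and so

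$$\big|\mathbb E[\exp(\Gamma)\xi_\iota\mid\xi']\big|\le Cmh^\alpha p^{-j(1+\alpha)}.$$

The bin contains $hp^j$ cells of level $j$. Since $\alpha>1/2$, (A.17) is at most

$$Cm^2h^{2\alpha+1}t^2\sum_{j\ge J}p^{j(1-2\alpha)}\le Cm^2h^{4\alpha}t^2\le Ct^2/h^2.\tag{A.18}$$

To pass to Hellinger distance, let $\mathsf n$ be the number of points in this factor. Jensen's inequality and $\mathbb E_\xi y_\xi^0=0$ give $\mathcal L_0\ge\exp(-Ch^{2\alpha}\mathsf n)$.

For a suitable constant $C'$, the event $\{\mathsf n>C'mh\}$ has probability at most $\exp(-cmh)$ under either mixture. Off this event, $\mathcal L_0\ge c$. By (A.18),

$$\bar{\mathbb E}\big(\sqrt{\mathcal L_t}-\sqrt{\mathcal L_0}\big)^2\le Ct^2/h^2+2\exp(-cmh).$$

*Completion of the Proof.* Sum over the $1/h$ bins, with $t=d(z)\le\delta$. The squared Hellinger distance between the two products is at most $C\delta^2/h^3+o(1)=C\eta^2+o(1)$.

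The original mixtures are therefore within $C\eta+o(1)$ in total variation. Fix $\eta$ so that this is eventually below $1/2$. An estimator with error below $\delta/100$ identifies the family, by (A.16). Hence every estimator has error at least

$$\delta/100\asymp m^{-3/(4\alpha+2)}$$

with probability at least $1/4$ under some law in the two families. All of these laws have the same observational distribution.

For the term in $N$, fix one $T$ from the construction and add $cN^{-1/2}$ to the conditional mean of $Y(1)$, which lies in $[1/4,3/4]$. This changes $\tau$ by $cN^{-1/2}$ and leaves the experiment unchanged. The Kullback–Leibler divergence between the two laws of the observational sample is $O(c^2)$. For small $c$, the same testing argument applies.

The larger of the two lower bounds is at least half their sum, which proves the theorem. ∎
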